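# Lower bounds for the loss of orthogonality in modified Gram–Schmidt GMRES under random rounding errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paige and Strakoš [*SIAM J. Sci. Comput.*, 23 (2002)] observed two regularities in modified Gram–Schmidt GMRES. The loss of orthogonality is close to the unit roundoff $u$ times the condition number of the column-scaled matrix $[r_0,AV_k]$, and its product with the backward error is nearly constant. The known theory gives upper bounds, and we give lower bounds. In the model of independent, uniformly distributed relative rounding errors, we prove that the condition number bound is attained with high probability, up to a factor polynomial in the dimension. This holds for every nonsingular $A$ and nonzero $b$, once the condition number exceeds $8\sqrt k$ and until the loss reaches a ceiling. The ceiling is independent of $u$ and must exceed it; it is low if some $Av_j$, or some component of $|A||v_j|$, is small compared with $\|A\|$. For arbitrary rounding, and $A$ not close to numerically singular, we show that the product equals a constant plus explicit error terms until orthogonality is lost. The constant can vanish in IEEE arithmetic. Under stochastic rounding its mean is bounded below, up to higher order terms, in terms of the error made in normalizing $b$.

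**Key words.** GMRES, modified Gram–Schmidt, loss of orthogonality, backward error, lower bounds, probabilistic rounding error analysis

## 1. Introduction

Let $Ax=b$ be a real nonsingular system of order $n\ge2$, with $b\neq0$, and apply GMRES with the modified Gram–Schmidt (MGS) Arnoldi process. We start from $x_0=0$, so that $r_0=b$. Let $V_{k+1}=[v_1,\dots,v_{k+1}]$ hold the computed Arnoldi vectors, and put

$$
\omega_k=\|I-V_{k+1}^TV_{k+1}\|_F,\qquad
\beta(\tilde x)=\frac{\|b-A\tilde x\|}{\|b\|+\|A\|\,\|\tilde x\|},
$$

$$
\kappa_k=\kappa([v_1,AV_kD_k]),\qquad D_k=\operatorname{diag}(\|Av_j\|^{-1}).
$$

Paige and Strakoš [12, section 5] reported that, for the iterates $x_k$ and the unit roundoff $u$, one usually finds

$$
\omega_k\approx u\,\kappa_k,\qquad \omega_k\,\beta(x_k)\approx\text{a constant of order }u. \tag{1.1}
$$

On a logarithmic plot the two curves $\omega_k$ and $\beta(x_k)$ are then mirror images.

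One direction has been studied thoroughly. The bound $\omega_k\lesssim u\kappa_k$ rests on work of Björck [2] and of Björck and Paige [3]. Greenbaum, Rozložník, and Strakoš [7] connected it with the GMRES residual. Paige, Rozložník, and Strakoš [11] proved that MGS GMRES is backward stable unless $A$ is close to numerically singular. Probabilistic analyses [6, 9, 15] reduce the constants in upper bounds of this kind.

The other direction says that convergence *forces* loss of orthogonality. It is stated, with experimental support, by Carson, Liesen, and Strakoš [5, section 3.3], and it is consistent with the stagnation of the Arnoldi residual discussed in [14]. We know of no proof. It decides whether the upper bounds describe the algorithm on a given problem or only in the worst case.

We first give our main result in simplified form. Suppose that the relative rounding errors are independent and uniform on $[-u,u]$. Let $K$ bound the ratios $\|A\|/\|Av_j\|$ and $\|A\|/(|A||v_j|)_l$ for all $j\le k$ and all components $l$. Then, outside an event of probability at most $\eta$,

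$$
\omega_k\ \ge\ \min\Big\{\frac{\eta\,u\,\kappa_k}{50\,k},\ \frac{\eta}{p(n)K}\Big\}\qquad\text{whenever }\kappa_k\ge8\sqrt k. \tag{1.2}
$$

Here $p$ is a fixed polynomial, and the second term is assumed to be at least $u$. There is no assumption on the spectrum of $A$, on its departure from normality, or on the rate of convergence.

It is natural to estimate loss of orthogonality by inserting random numbers into the recurrence that it satisfies, as Simon [13] did for the Lanczos method. The obstacle to a proof is feedback. Each new column of the matrix being orthogonalized is $A$ times a computed vector, and the Arnoldi basis can be extremely sensitive to perturbations [4]. The computed Hessenberg matrix may therefore be far from the exact one, and it depends on the very errors that it amplifies. We must exclude the possibility that it amplifies only those combinations of errors which happen to cancel. To do so we isolate errors that act inside the current Krylov subspace, and show that they have almost no influence on the *distribution* of the later subspaces.

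Section 2 describes the algorithm and its local errors. Section 3 derives an exact identity, valid for any rounding, which explains why the product in (1.1) is constant. Section 4 gives an example in which that constant is zero, so a general lower bound needs some probabilistic hypothesis. Section 5 proves Theorem 5.1, the precise form of (1.2), and section 6 draws its consequences. Section 7 gives a weaker bound for stochastic rounding, which needs no model of the errors. Section 8 concludes.

We write $\|\cdot\|$ for the 2-norm, $e_1$ for the first unit vector, and $\kappa=\kappa(A)$. Except in section 4 we choose units so that $\|A\|=1$. The symbol $O_n(t)$ denotes a quantity of norm at most $Cn^Ct$, with $C$ an absolute constant. The polynomial $p(n)$ has the same form, with an absolute constant large enough to dominate those in the proofs. We always assume $p(n)u\le1$.

## 2. The MGS GMRES method

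Every arithmetic operation and square root returns its exact result multiplied by $1+\delta$, where $|\delta|\le u$. We exclude underflow, overflow, and fused operations. Sums are evaluated in any fixed order, and norms as square roots of sums of squares.

The process starts with $\rho=fl(\|b\|)$ and $v_1=fl(b/\rho)$. Step $j$ computes

$$
\begin{aligned}
&w_{1j}=fl(Av_j),\\
&h_{ij}=fl(v_i^Tw_{ij}),\quad w_{i+1,j}=fl(w_{ij}-h_{ij}v_i),\qquad i=1,\dots,j,\\
&h_{j+1,j}=fl(\|w_{j+1,j}\|),\quad v_{j+1}=fl(w_{j+1,j}/h_{j+1,j}).
\end{aligned} \tag{2.1}
$$

If $h_{j+1,j}=0$ we speak of breakdown, set $v_{j+1}=0$, and stop. All these symbols denote computed quantities. The local errors are

$$
\alpha_{ij}=h_{ij}-v_i^Tw_{ij},\qquad d_{ij}=w_{i+1,j}-w_{ij}+h_{ij}v_i\quad(i\le j),
$$

$$
d_{j+1,j}=h_{j+1,j}v_{j+1}-w_{j+1,j},\qquad \nu_i=\|v_i\|^2-1.
$$

By the standard bounds [8, Chapter 3], $\nu_i=O_n(u)$ for nonzero $v_i$, and $\alpha_{ij}$ and $d_{ij}$ are $O_n(u)\|w_{1j}\|$. Also $\rho=\|b\|(1+O_n(u))$ and $\|b-\rho v_1\|\le u\|b\|$. With $H_k=(h_{ij})$ the $(k+1)\times k$ Hessenberg matrix,

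$$
AV_k+E_k=V_{k+1}H_k,\qquad E_k=O_n(u). \tag{2.2}
$$

Let $U_k$ be the strictly upper triangular part of $V_{k+1}^TV_{k+1}$. Then

$$
\omega_k^2=2\|U_k\|_F^2+\sum_{i\le k+1}\nu_i^2 ,
$$

and $\omega_k$ is nondecreasing. The following lemma is essentially Björck's [2]. We need it with the errors displayed.

**Lemma 2.1.** *We have $U_ke_1=0$ and $U_kH_k=F_k$, where $F_k=O_n(u)$ is upper triangular with entries*

$$
f_{ij}=\mu_{ij}-\nu_ih_{ij},\qquad \mu_{ij}=-\alpha_{ij}+v_i^T\sum_{l=i}^{j+1}d_{lj},\qquad i\le j. \tag{2.3}
$$

*Proof.* The zero patterns follow from those of $U_k$ and $H_k$. For $i\le j$ we have $w_{i+1,j}=\sum_{l=i+1}^{j+1}(h_{lj}v_l-d_{lj})$, so

$$
(U_kH_k)_{ij}=v_i^Tw_{i+1,j}+v_i^T\sum_{l=i+1}^{j+1}d_{lj}.
$$

Now substitute $v_i^Tw_{i+1,j}=-\alpha_{ij}-\nu_ih_{ij}+v_i^Td_{ij}$. ∎

Let $y_k$ minimize $\|\rho e_1-H_ky\|$, and put

$$
z_k=\rho e_1-H_ky_k,\qquad \zeta_k=\|z_k\|,\qquad x_k=V_ky_k .
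$$

Thus $\zeta_k$ is the Arnoldi residual norm. We define these quantities exactly from the computed $V_k$ and $H_k$, since errors in the small least squares problem do not affect the basis.

## 3. An identity for the loss of orthogonality

The next result uses the orthogonal splitting that underlies the exact arithmetic residual formulas in [10].

**Theorem 3.1.** *If $H_k$ has full column rank, then*

$$
\zeta_k^2\,\|U_k\|_F^2=\|F_ky_k\|^2+\zeta_k^2\,\|F_kH_k^\dagger\|_F^2 . \tag{3.1}
$$

*Proof.* Lemma 2.1 gives $U_kz_k=-F_ky_k$. If $z_k=0$, both sides vanish. Otherwise $z_kz_k^T/\zeta_k^2$ and $H_kH_k^\dagger$ are complementary orthogonal projectors. Multiply $U_k$ by each and add the squared Frobenius norms. ∎

For the rest of this section assume $p(n)u\kappa\le1$, and let $m$ be the first step with $\omega_m>1/2$. We have $m\le n$, because breakdown or rank deficiency of $V_{k+1}$ gives $\omega_k\ge1$. For $k\le m$ we have $\sigma_{\min}(V_k)\ge1/\sqrt2$, and so (2.2) yields

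$$
H_k^\dagger=O_n(\kappa),\qquad \|y_k\|\le\sqrt2\,\|x_k\|,\qquad b-Ax_k=V_{k+1}z_k+O_n(u)(\|b\|+\|y_k\|). \tag{3.2}
$$

In particular $H_k$ has full column rank. Note also that $\|b\|\le\|x\|$.

**Lemma 3.2.** *If $k\le m$, $(u\kappa)^{1/2}\le\tau\le1/2$, and $\omega_k>\tau$, then*

$$
\zeta_k=O_n(u/\tau)\|x\|,\qquad x-x_k=O_n(u\kappa/\tau)\|x\|,\qquad \|y_k\|\le2\|x\|.
$$

*Proof.* At a breakdown $\zeta_k=0$. Otherwise $\|U_k\|_F\ge\tau/2$, while $\|F_kH_k^\dagger\|_F=O_n(u\kappa)\le\tau/4$. In either case (3.1) gives $\zeta_k=O_n(u/\tau)\|y_k\|$. By (3.2),

$$
x-x_k=O_n(u\kappa/\tau)(\|x\|+\|y_k\|).
$$

Since $u\kappa/\tau\le p(n)^{-1/2}$ and $\|y_k\|\le\sqrt2\|x_k\|$, it follows that $\|y_k\|\le2\|x\|$. The other two claims follow. ∎

**Theorem 3.3.** *Assume $p(n)u\kappa\le1$, and put $\Gamma=\|F_my_m\|$. Then $\Gamma=O_n(u)\|x\|$, and*

$$
\|U_k\|_F\,\zeta_k=\Gamma+O_n(u\kappa)\,\zeta_k,\qquad 1\le k\le m. \tag{3.3}
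$$

*If $k<m$ and $\kappa\beta(x_k)\le1/2$, then*

$$
\omega_k\,\beta(x_k)=\frac{\sqrt2\,\Gamma}{\|b\|+\|x\|}+O_n(u)\big(\kappa\beta(x_k)+\omega_k+u\kappa\big). \tag{3.4}
$$

*Proof.* The bound on $\Gamma$ follows from Lemma 3.2 with $\tau=1/2$. Pad $y_k$ and $z_k$ with zeros. Then $H_m(y_m-y_k)=z_k-z_m$. This vector has norm at most $\zeta_k$, because $z_m$ is orthogonal to the range of $H_m$. Hence

$$
\big|\,\Gamma-\|F_ky_k\|\,\big|\le\|F_mH_m^\dagger\|\,\zeta_k=O_n(u\kappa)\zeta_k . \tag{3.5}
$$

Together with (3.1) this proves (3.3).

For (3.4) write $\beta=\beta(x_k)$, $N=\|b\|+\|x\|$, and $N_k=\|b\|+\|x_k\|$. From (3.2) and $\omega_k\le1/2$,

$$
\beta=(1+O(\omega_k))\,\zeta_k/N_k+O_n(u),\qquad \zeta_k/N_k\le\sqrt2\,\beta+O_n(u).
$$

Next, $|N-N_k|\le\|x-x_k\|\le\kappa\beta N_k$, and $\omega_k=\sqrt2\|U_k\|_F+O_n(u)$. Therefore (3.3) gives

$$
\omega_k\zeta_k/N_k=\sqrt2\,\Gamma/N+O_n(u)(\kappa\beta+u\kappa).
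$$

The right side is $O_n(u)$. Multiplying the expression for $\beta$ by $\omega_k$ now gives (3.4). ∎

The number $\Gamma$ does not depend on $k$, and the theorem holds for every rounding mode. Since $\zeta_k$ is nonincreasing, (3.3) gives, whenever $U_j\ne0$ and $j\le k\le m$,

$$
\|U_k\|_F\,\zeta_k=\|U_j\|_F\,\zeta_j\,\big(1+O_n(u\kappa)/\|U_j\|_F\big).
$$

So once the loss of orthogonality is well above $u\kappa$, and until it reaches $1/2$, it grows by the same factor as the Arnoldi residual decreases. It remains to ask whether the loss must start to grow at all.

## 4. Convergence without loss of orthogonality

It is well known that Hessenberg matrices with $b=e_1$ can make the Arnoldi process exact. The following variant has dense Arnoldi vectors and the right-hand side used in the experiments of [12].

Let $n=4^r$, and let $W$ be the Sylvester–Hadamard matrix divided by $\sqrt n$. It is orthogonal, its entries are $\pm2^{-r}$, and its first column is constant. With $J$ the lower shift matrix, take

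$$
A=W(I+\tfrac12J)W^T,\qquad b=(1,\dots,1)^T .
$$

Then $\|A\|\le3/2$ and $\kappa(A)\le3$. In exact arithmetic $v_j$ is the $j$th column of $W$. Also $h_{jj}=1$, $h_{j+1,j}=1/2$ for $j<n$, and the other $h_{ij}$ vanish.

Use binary arithmetic with $t$ digits, where $2^t\ge3n^{3/2}$. The entries of $A$ are multiples of $1/(2n)$. All products and partial sums in $Av_j$, in the inner products, and in the updates are multiples of $1/(2n^{3/2})$ of magnitude at most $3/2$. They are therefore representable. The norms are $2^r$ and $1/2$ and are also computed exactly. No rounding occurs, so $\Gamma=0$ and

$$
\omega_k=0,\qquad \beta(x_k)\le\frac{\|b-Ax_k\|}{\|b\|}\le\|(I-A)^k\|\le2^{-k},\qquad k<n .
$$

Moreover $\kappa_k\ge2^k$, and the ratios defining $K$ in (1.2) are at most $3\sqrt n$. Thus (1.2) cannot hold for every input in IEEE arithmetic.

## 5. Lower bound theorem

In this section and the next we adopt the following model. It is the independence model of [9] with a specified distribution.

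**Model.** The relative errors $\delta$ of the operations in section 2 are independent and uniformly distributed on $[-u,u]$.

Define

$$
s_k=\sigma_{\min}([v_1,AV_kD_k]),\qquad
K_k=\max_{j\le k,\ l\le n}\ \max\Big\{\frac1{\|Av_j\|},\ \frac1{(|A||v_j|)_l}\Big\}.
$$

The matrix $[v_1,AV_kD_k]$ has norm between $1$ and $2\sqrt k$, so

$$
1/s_k\le\kappa_k\le2\sqrt k/s_k . \tag{5.1}
$$

**Theorem 5.1.** *Let $A$ be nonsingular with $\|A\|=1$, and let $b\ne0$. Let $1\le k<n$, $0<\eta<1$, and $K\ge1$. Put $\theta=\eta/(p(n)K)$, and assume $u\le\theta$. In the model, the probability that $k$ steps are performed and*

$$
K_k\le K,\qquad s_k\le\tfrac14,\qquad \omega_k<\min\Big\{\frac{\eta\,u}{25\sqrt k\,s_k},\ \theta\Big\} \tag{5.2}
$$

*is at most $\eta$.*

By (5.1) this implies (1.2). The proof needs two lemmas and some notation.

Let $\xi_{ij}$ be the relative error of the last addition in the inner product $h_{ij}$, $i\le j$. We can write (2.1) as

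$$
\begin{aligned}
w_{1j}&=A_jv_j,\qquad h_{ij}=(1+\xi_{ij})\,v_i^T(I+\Delta_{ij})w_{ij},\\
w_{i+1,j}&=(I+\Delta'_{ij})\big(w_{ij}-h_{ij}(I+\Delta''_{ij})v_i\big),\\
h_{j+1,j}v_{j+1}&=(I+\Delta'_{j+1,j})w_{j+1,j},\qquad \nu_i=-v_i^T\Theta_iv_i .
\end{aligned} \tag{5.3}
$$

The matrix $A_j=A+O_n(u)$ depends only on the $\delta$'s of the $j$th matrix-vector product. The matrices $\Delta,\Delta',\Delta'',\Theta$ are diagonal and $O_n(u)$. They depend only on $\delta$'s other than the $\xi_{ij}$ and those of the matrix-vector products.

To verify the last equation in (5.3), write a normalization as $h^2=(1+\delta)^2w^T(I+\Delta)w$ and $hv=(I+\Delta')w$. Eliminating $w$ gives $1=v^T(I+\Theta)v$, where $I+\Theta=(1+\delta)^2(I+\Delta)(I+\Delta')^{-2}$.

*From now on we condition on all errors except the $\xi_{ij}$ and those of the matrix-vector products.* This fixes $v_1$ and the diagonal matrices in (5.3).

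Call step $j$ *regular* if it is performed, $\omega_{j-1}\le\theta$, and $K_j\le K$. This is decided by $V_j$, and it implies that all earlier steps are regular. Let $V_j=Q_jT_j$ be the exact QR factorization with positive diagonal, where $Q_j=[q_1,\dots,q_j]$. If $\omega_{j-1}\le\theta$, then $\|Q_{i-1}^Tv_i\|\le\sqrt2\,\theta$ for $i\le j$. Hence

$$
T_j=I+O_n(\theta),\qquad V_j=Q_j+O_n(\theta). \tag{5.4}
$$

For any matrix $Q_j$ with orthonormal columns define, for $i\le j$,

$$
\hat h_{ij}=q_i^TAq_j,\qquad \hat w_{1j}=Aq_j,\qquad \hat w_{i+1,j}=\hat w_{ij}-\hat h_{ij}q_i,
$$

$$
\hat d_{ij}=\Delta'_{ij}\hat w_{i+1,j}-\hat h_{ij}\Delta''_{ij}q_i,\qquad \hat d_{j+1,j}=\Delta'_{j+1,j}\hat w_{j+1,j},
$$

$$
\varphi_{ij}=-q_i^T\Delta_{ij}\hat w_{ij}+q_i^T\sum_{l=i}^{j+1}\hat d_{lj}+(q_i^T\Theta_iq_i)\,\hat h_{ij}.
$$

These are functions of $Q_j$ alone. They do not involve the $\xi_{ij}$.

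**Lemma 5.2.** *At a regular step $j$,*

$$
d_{ij}=\hat d_{ij}+O_n(u\theta)\quad(i\le j+1),\qquad f_{ij}=-\xi_{ij}\hat h_{ij}+\varphi_{ij}+O_n(u\theta)\quad(i\le j).
$$

*The first relation remains true if the orthogonalization in (5.3) is started from any vector $w_{1j}=Aq_j+O_n(\theta)$.*

*Proof.* By (5.3), (5.4), and $u\le\theta$, the map $w_{ij}\mapsto w_{i+1,j}$ is multiplication by $I-q_iq_i^T+O_n(\theta)$. Each of these matrices has norm at most $1+1/n$. Hence $w_{ij}=\hat w_{ij}+O_n(\theta)$ and $h_{ij}=\hat h_{ij}+O_n(\theta)$. From (5.3),

$$
d_{ij}=\Delta'_{ij}\big(w_{ij}-h_{ij}(I+\Delta''_{ij})v_i\big)-h_{ij}\Delta''_{ij}v_i,\qquad d_{j+1,j}=\Delta'_{j+1,j}w_{j+1,j},
$$

$$
\alpha_{ij}=\xi_{ij}v_i^T(I+\Delta_{ij})w_{ij}+v_i^T\Delta_{ij}w_{ij}.
$$

Each term here, and the term $\nu_ih_{ij}$, contains a factor $O_n(u)$. Replacing the other factors by their counterparts formed from $Q_j$ changes it by $O_n(u\theta)$. Now use (2.3). ∎

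We next define a *reference chain* of orthonormal bases. It starts from $q_1=v_1/\|v_1\|$. Given $Q_j$, put $P_j=I-Q_jQ_j^T$, draw $A_j$ with its distribution in the model, and obtain $q_{j+1}$ by normalizing

$$
P_j\Big(A_jq_j+\sum_{i=1}^{j+1}\hat d_{ij}\Big). \tag{5.5}
$$

If this vector is zero, choose $q_{j+1}$ by any fixed measurable rule. Let $\pi$ be the distribution of $Q_{k+1}$ in this chain. It does not depend on $\xi=(\xi_{ij})$.

The computed basis need not stay near any particular path of the chain. The next lemma shows that their distributions are nevertheless close.

**Lemma 5.3.** *For every value of $\xi$ and every measurable set $\mathcal C$, the computed process satisfies*

$$
\Pr\{\text{steps }1,\dots,k\text{ are regular and }Q_{k+1}\in\mathcal C\mid\xi\}\le\pi(\mathcal C)+O_n(K\theta).
$$

*Proof.* Fix $\xi$ and the history up to a regular step $j$. We compare the distribution of the computed $q_{j+1}$ with one transition of the reference chain from the same $Q_j$.

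By (5.4), $(|A||q_j|)_l\ge1/(2K)$ for each $l$. So row $l$ has a column index $c(l)$ with

$$
|A_{l,c(l)}(q_j)_{c(l)}|\ge\frac1{2nK}.
$$

Let $g$ be the vector of the relative errors of the $n$ multiplications in these positions. Condition on all other errors of the $j$th matrix-vector product. Then $g$ is uniform on $[-u,u]^n$, and for every vector $v$,

$$
A_jv=A_j^\circ v+L(v)g .
$$

Here $A_j^\circ=A+O_n(u)$ is the value of $A_j$ at $g=0$. The matrix $L(v)$ is diagonal with entries $A_{l,c(l)}v_{c(l)}(1+O_n(u))$, and the last factors depend on neither $v$ nor $g$. With $L=L(q_j)$ we have

$$
\|L^{-1}\|\le4nK,\qquad L(v_j)=L+O_n(\theta).
$$

The reference chain normalizes

$$
P_j(\bar w+Lg),\qquad \bar w=A_j^\circ q_j+\sum_i\hat d_{ij}. \tag{5.6}
$$

The computed process obtains $q_{j+1}$ by normalizing $P_jh_{j+1,j}v_{j+1}$. By (5.3), $\sum_id_{ij}=Mw_{1j}$ for a matrix $M=O_n(u)$ that does not depend on $g$. Since $P_jV_j=0$,

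$$
P_jh_{j+1,j}v_{j+1}=P_j(I+M)\big(A_j^\circ v_j+L(v_j)g\big). \tag{5.7}
$$

Lemma 5.2, applied to the starting vector $A_j^\circ v_j$, gives

$$
MA_j^\circ v_j=\sum_i\hat d_{ij}+O_n(u\theta).
$$

By (5.4) we can write $v_j=t_jq_j+V_{j-1}a$, with $t_j=1+O_n(\theta)$ and $a=O_n(\theta)$. By (2.2), $P_jAV_{j-1}=-P_jE_{j-1}=O_n(u)$. Therefore

$$
P_jA_j^\circ v_j=t_jP_jA_j^\circ q_j+O_n(u\theta).
$$

This is the key estimate. The departure of $v_j$ from $q_j$ is of size $\theta$, but it lies in the old subspace, which $A$ maps into the current one up to $O_n(u)$.

Dividing (5.7) by $t_j>0$, we find that the computed process normalizes

$$
P_j(\bar w+w'+L'g),\qquad w'=O_n(u\theta),\qquad L'=L+O_n(\theta),
$$

where $w'$ and $L'$ do not depend on $g$. This is (5.6) with $g$ replaced by

$$
g'=L^{-1}(w'+L'g)=(I+Z)g+uz',\qquad Z,\ z'=O_n(K\theta).
$$

Let $\lambda=O_n(K\theta)$ bound the $\infty$-norms of $Z$ and $z'$. By the choice of $p$ we have $\lambda\le1/(4n)$. The vector $g'$ is uniform on a parallelepiped that contains the cube $(1-2\lambda)[-u,u]^n$ and lies in the cube $(1+2\lambda)[-u,u]^n$. The total variation distance between $g$ and $g'$ is thus at most

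$$
1-\Big(\frac{1-2\lambda}{1+2\lambda}\Big)^n\le4n\lambda .
$$

Since $j<n$ and $g'$ has a density, the vector being normalized is almost surely nonzero. Averaging over the errors on which we conditioned, we conclude that the two distributions of $q_{j+1}$ are within $O_n(K\theta)$ in total variation.

We finish by telescoping. Let $\psi_j(Q_j)$ be the probability that the reference chain, continued from $Q_j$, ends in $\mathcal C$. Let $I_j$ indicate that step $j$ of the computed process is regular. We have shown that

$$
\mathbb E[I_j\psi_{j+1}(Q_{j+1})]\le\mathbb E[I_j\psi_j(Q_j)]+O_n(K\theta).
$$

Now $I_{j+1}\le I_j$, $\psi_1(Q_1)=\pi(\mathcal C)$, and $\psi_{k+1}$ is the indicator of $\mathcal C$. Summing over $j\le k$ proves the lemma. ∎

*Proof of Theorem 5.1.* For any $Q=Q_{k+1}$ with orthonormal columns, put

$$
\hat D=\operatorname{diag}(\|Aq_j\|^{-1}),\qquad \hat s=\sigma_{\min}([q_1,AQ_k\hat D]).
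$$

Choose a scalar $\hat y_0$ and a vector $\hat y\in\mathbb R^k$, as measurable functions of $Q$, such that

$$
\|\hat y_0q_1-AQ_k\hat y\|=\hat s,\qquad \hat y_0^2+\|\hat D^{-1}\hat y\|^2=1 .
$$

For $i=1,\dots,k$ define

$$
X_i=\sum_{j=i}^k(-\xi_{ij}\hat h_{ij}+\varphi_{ij})\hat y_j,\qquad S_i^2=\sum_{j=i}^k\hat h_{ij}^2\hat y_j^2,\qquad S^2=\sum_iS_i^2 .
$$

Let $\mathcal C_\xi$ be the set of $Q$ for which $S>0$ and $\|X\|\le\eta uS/8$. We show that the computed basis is unlikely to lie in $\mathcal C_\xi$, and then that (5.2) places it there.

*The probability of $\mathcal C_\xi$.* Ball [1] proved that every hyperplane section of a unit cube has volume at most $\sqrt2$. Equivalently, if the $\xi_j$ are independent and uniform on $[-u,u]$ and $c\ne0$, then the density of $\sum_jc_j\xi_j$ is at most $\sqrt2/(2u\|c\|)$.

Fix $Q$ with $S>0$, and put $\tau=\eta/8$. For each $i$ with $S_i>0$, Ball's bound gives

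$$
\Pr_\xi\{|X_i|\le\sqrt2\,\tau uS_i\}\le2\tau .
$$

If $\|X\|\le\tau uS$, the indices with $|X_i|\le\sqrt2\,\tau uS_i$ contribute at least half of the sum $S^2$. Their expected contribution is at most $2\tau S^2$. Markov's inequality gives $\Pr_\xi\{Q\in\mathcal C_\xi\}\le4\tau=\eta/2$.

Apply Lemma 5.3 with $\mathcal C=\mathcal C_\xi$ and average over $\xi$. Since $\pi$ does not depend on $\xi$, Fubini's theorem yields

$$
\Pr\{\text{steps }1,\dots,k\text{ are regular and }Q_{k+1}\in\mathcal C_\xi\}\le\eta/2+O_n(K\theta)\le\eta . \tag{5.8}
$$

*A lower bound on $S$.* Assume (5.2). Then all $k$ steps are regular, and (5.4) holds for $j=k+1$. Hence $\|Aq_j\|=\|Av_j\|(1+O_n(K\theta))$ and $\|\hat y\|\le2K$. Also

$$
[v_1,AV_kD_k]=[q_1,AQ_k\hat D]\,\operatorname{diag}(\|v_1\|,\hat D^{-1}T_kD_k),
$$

and the last factor is $I+O_n(K\theta)$. Thus $\hat s\le1.1s_k\le0.275$.

The matrix $T_{k+1}H_kT_k^{-1}$ is upper Hessenberg. So (2.2) gives, with $\hat h_{j+1,j}=q_{j+1}^TAq_j$,

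$$
Aq_j=\sum_{i\le j+1}\hat h_{ij}q_i+O_n(u).
$$

Put $R=\|\hat y_0q_1-\sum_j\hat h_{j+1,j}\hat y_jq_{j+1}\|$, so that $R^2=\hat y_0^2+\sum_j\hat h_{j+1,j}^2\hat y_j^2$. The normalization of $(\hat y_0,\hat y)$ gives

$$
1\le R+S+O_n(uK).
$$

The definition of $\hat s$ and the Cauchy–Schwarz inequality give

$$
R\le\hat s+\Big\|\sum_j\hat y_j\sum_{i\le j}\hat h_{ij}q_i\Big\|+O_n(uK)\le\hat s+\sqrt k\,S+O_n(uK).
$$

Since $uK\le1/p(n)$, these imply $(1+\sqrt k)S\ge0.7$, and so

$$
S\ge\frac1{3\sqrt k}. \tag{5.9}
$$

*An upper bound on $X$.* Put $y=T_k^{-1}\hat y=\hat y+O_n(K\theta)$ and $z=(\hat y_0/\|v_1\|)e_1-H_ky$. By (2.2),

$$
V_{k+1}z=\hat y_0q_1-AQ_k\hat y-E_ky .
$$

Hence $\|z\|\le1.1\hat s+O_n(uK)\le1.21s_k+O_n(uK)$. Lemma 2.1 gives $F_ky=-U_kz$. Since $\|U_k\|\le\omega_k/\sqrt2$ and $\omega_k<\theta$,

$$
\|F_ky\|\le\omega_ks_k+O_n(uK\theta).
$$

By Lemma 5.2, the first $k$ entries of $F_ky$ differ from $X$ by $O_n(uK\theta)$. Using (5.2), $K\theta=\eta/p(n)$, and (5.9), we obtain

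$$
\|X\|\le\frac{\eta u}{25\sqrt k}+O_n(uK\theta)\le\frac{\eta u}{24\sqrt k}\le\frac{\eta uS}8 .
$$

So (5.2) implies the event in (5.8). That bound is uniform in the errors on which we conditioned, and the theorem follows. ∎

The proof uses only the randomness of the $\xi_{ij}$ and of the matrix-vector products. All other relative errors may be any numbers in $[-u,u]$ fixed in advance. Replacing $\eta$ by $\eta/n$ makes the result simultaneous in $k$.

## 6. Consequences for the condition number and the backward error

The ceiling $\theta$ plays no role while $s_k$ is well above the level $uK$ of the errors made in forming $AV_kD_k$. In that range we obtain both halves of the first relation in (1.1).

**Corollary 6.1.** *Under the assumptions of Theorem 5.1, the following holds outside an event of probability at most $\eta$. If $k$ steps are performed, $K_k\le K$, and $p(n)uK\le s_k\le1/4$, then*

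$$
\frac{\eta}{50k}\,u\kappa_k\ \le\ \omega_k\ \le\ O_n(u)\,\kappa_k .
$$

*Proof.* In this range the first term of the minimum in (5.2) is the smaller one. The lower bound then follows from (5.1).

The upper bound is the classical one. Since $\|w_{1j}\|\le2\|Av_j\|$, we have $F_kD_k=O_n(u)$. By Lemma 2.1 and (2.2),

$$
U_k[e_1,H_kD_k]=[0,F_kD_k],\qquad V_{k+1}[e_1,H_kD_k]=[v_1,AV_kD_k]+O_n(uK).
$$

The second relation gives $[e_1,H_kD_k]^{-1}=O_n(1/s_k)$, which also excludes breakdown. The first then gives $U_k=O_n(u/s_k)$. ∎

The next corollary says that convergence forces loss of orthogonality, however the approximate solution is extracted from the basis.

**Corollary 6.2.** *Under the assumptions of Theorem 5.1, the following holds outside an event of probability at most $\eta$. If $k$ steps are performed and $K_k\le K$, then every $\tilde x$ in the range of $V_k$ with $\beta(\tilde x)+u\le1/(8K)$ satisfies*

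$$
\omega_k\ge\min\Big\{\frac{\eta\,u}{50\sqrt k\,K\,(\beta(\tilde x)+u)},\ \theta\Big\}.
$$

*Proof.* We may assume $\omega_k<\theta$. Write $\tilde x=V_ky$. Then $\|D_k^{-1}y\|\ge\|\tilde x\|/(1.1K)$ and $\rho\ge\|b\|/1.1$, so

$$
s_k\le\frac{\|\rho v_1-A\tilde x\|}{(\rho^2+\|D_k^{-1}y\|^2)^{1/2}}\le2K(\beta(\tilde x)+u)\le\tfrac14 .
$$

Apply Theorem 5.1. ∎

The condition on $K_k$ can sometimes be checked in advance. If all entries of $A$ have magnitude at least $\gamma>0$, then $K_k\le2\max\{\kappa,1/\gamma\}$ for every run. For a sparse matrix, $K_k$ is moderate if no $\|Av_j\|$ is small and each row has a substantial entry at a position where $v_j$ is not small. The theorem says nothing when a row meets only zeros of $v_j$, as happens for a narrowly banded matrix with $b=e_1$. It can also be vacuous for very badly scaled matrices.

## 7. Stochastic rounding

The model of section 5 is an idealization, since real rounding errors are determined or constrained by their operands. We now consider binary floating point arithmetic with $t$ digits and stochastic rounding. Each result is rounded to one of its two neighbors, with probabilities that make the rounding unbiased, and representable results are unchanged. Thus $u=2^{1-t}$, and each rounding error has mean zero given all earlier ones [6]. The errors are not independent.

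We show that the error in normalizing the first Arnoldi vector cannot be cancelled, on average, by the rest of the computation.

**Theorem 7.1.** *Use stochastic rounding, and assume $p(n)u\kappa\le1$. The quantity $\Gamma$ of Theorem 3.3 satisfies*

$$
\mathbb E\,\Gamma\ \ge\ \|b\|\;\mathbb E\big|\,\|v_1\|^2-1\,\big|-O_n\big(u\,(u\kappa)^{1/2}\big)\|x\|. \tag{7.1}
$$

*Suppose in addition that $b^Tb$ is computed exactly, that $\|b\|$ lies in the middle half of the interval between two consecutive floating point numbers, and that $p(n)u\kappa^3\le1$. Then $\mathbb E\,\Gamma\ge u\|b\|/6$.*

*Proof.* Put $\tau=(u\kappa)^{1/2}$, and let $\ell\le m$ be the first step with $\omega_\ell>\tau$. Lemma 3.2 gives

$$
\zeta_\ell=O_n(u/\tau)\|x\|,\qquad x-x_\ell=O_n(\tau)\|x\|,\qquad \|y_\ell\|\le2\|x\|.
$$

Define $c_j=v_j^Tx$. Since $V_\ell^TV_\ell=I+O(\tau)$, we have $(y_\ell)_j=c_j+O_n(\tau)\|x\|$. The first entry of $z_\ell$, together with $u/\tau\le\tau$, shows that

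$$
\sum_{j\le\ell}h_{1j}(y_\ell)_j=\|b\|+O_n(\tau)\|x\|.
$$

By (2.3),

$$
e_1^TF_\ell y_\ell=Y-\nu_1\|b\|+O_n(u\tau)\|x\|,\qquad Y=\sum_{j\le\ell}c_j\mu_{1j}.
$$

By (3.5), $\Gamma=\|F_\ell y_\ell\|+O_n(u\tau)\|x\|$. Consequently

$$
\Gamma\ge\big|\,Y-\nu_1\|b\|\,\big|-O_n(u\tau)\|x\|. \tag{7.2}
$$

The advantage of $c_j$ over $(y_\ell)_j$ is that it is determined before step $j$ begins. So is the event $\{j\le\ell\}$. The quantity $\mu_{1j}$ is a sum of absolute rounding errors of step $j$, each multiplied by a number determined before that rounding is made. It therefore has mean zero given everything before step $j$. All terms are bounded and $\ell\le n$, so $Y$ has mean zero given $v_1$. Taking the conditional expectation in (7.2) and using Jensen's inequality proves (7.1).

Under the additional assumptions, $\rho$ takes two values $\rho_-<\rho_+$, each with probability at least $1/4$, and $(\rho_+-\rho_-)/\rho_+\ge u/2$. The divisions are unbiased, so

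$$
\mathbb E[\nu_1\mid\rho]=\|b\|^2/\rho^2-1+O(u^2).
$$

The two values of this expression differ by at least $u-O(u^2)$. Hence $\mathbb E|\nu_1|\ge u/4-O(u^2)\ge u/5$. Since $\|x\|\le\kappa\|b\|$, the last term of (7.1) is at most $u\|b\|/30$. ∎

For $b=(1,\dots,1)^T$ and $n\le2^t$, the conditions on $b$ concern only the binary digits of $\sqrt n$. When they hold, (3.3) shows that for *every* matrix with $p(n)u\kappa^3\le1$,

$$
\big(\|U_k\|_F+O_n(u\kappa)\big)\frac{\zeta_k}{\|b\|}\ \ge\ \frac{\Gamma}{\|b\|}\quad\text{for all }k\le m,\qquad \mathbb E\,\frac{\Gamma}{\|b\|}\ge\frac u6 .
$$

The example of section 4 escapes because $\sqrt n$ is representable there. Theorem 7.1 is weaker than Theorem 5.1 in two respects: it bounds a mean, and it concerns the relative residual rather than the backward error.

## 8. Conclusion

With independent uniform rounding errors, the bound $\omega_k\lesssim u\kappa_k$ cannot be improved by more than a polynomial in $n$ on any individual problem, throughout the range given in Corollary 6.1. Below the ceiling $\theta$, a small backward error then forces a correspondingly large loss of orthogonality. The constancy of the product observed in [12] has a deterministic explanation, the identity (3.1), when $A$ is not close to numerically singular. The size of the constant is where randomness is needed.

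We have not proved a lower bound for rounding to nearest, where section 4 shows that one could hold only for most inputs. We have made no attempt to minimize $p(n)$, so our ranges of validity should not be read as numerical estimates for large systems in double precision. We also do not know whether the componentwise condition on $|A||v_j|$ can be removed from Theorem 5.1.
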